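# The Worst-Case Cost of Structural Zeros in Zero-One Tables

Claude

*Autonomous unpublished manuscript*

We determine how small a positive fraction of the zero-one tables with given margins can respect a set of structural zeros. For the diagonal of an $n\times n$ table, the smallest fraction is $\exp\{-(4\pi/9+o(1))n^{3/2}\}$. More generally, take any pattern of $k\to\infty$ zeros in an $m\times n$ table, with $m$ comparable to $n$ and $o(n)$ zeros in each row and column. We give a variational formula for the exponent, which lies asymptotically between one half and one times $\pi\sqrt{2mnk/3}$. Under the same conditions, there are margins for which every counting formula that lets only boundedly many zeros interact has a logarithmic error of order at least $\sqrt{mnk}$ on some subpattern. This limits how far the approximations behind the sampling weights of Chen (2007) can be improved.

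**Key Words:** Asymptotic enumeration; Directed graph; Exact test; Integer partition; Rejection sampling; Zero diagonal.

## 1. INTRODUCTION

Consider the $m\times n$ tables of zeros and ones with row sums $\mathbf r$ and column sums $\mathbf c$. A *pattern* $\Omega$ is a set of cells in which only the value zero is allowed, and a table that vanishes on $\Omega$ is *valid*. We write $\Sigma_{\mathbf{rc}}(\Omega)$ for the set of valid tables, so that $\Sigma_{\mathbf{rc}}(\emptyset)$ contains all tables with these margins. The uniform distribution on $\Sigma_{\mathbf{rc}}(\Omega)$ underlies exact tests in ecology, in item response theory, and in network analysis, where $\Omega$ is the diagonal.

Chen (2007) adapted the sequential importance sampler of Chen, Diaconis, Holmes, and Liu (2005) to structural zeros in two ways. The sampling weights were derived from approximate counts that contain a simple correction for the zeros. In addition, for patterns with at most one zero in each row and column, the sampler SIS-CP2 was designed never to produce an invalid table. Each change raises a question. How accurate can such a correction be made? And how much can be gained by guaranteeing validity, compared with sampling from $\Sigma_{\mathbf{rc}}(\emptyset)$ and discarding invalid tables? Both questions turn on the *cost* of the pattern,

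$$\Gamma(\Omega)=\max_{\mathbf r,\mathbf c:\ \Sigma_{\mathbf{rc}}(\Omega)\ne\emptyset}\ \log\frac{|\Sigma_{\mathbf{rc}}(\emptyset)|}{|\Sigma_{\mathbf{rc}}(\Omega)|}.\tag{1.1}$$

The ratio in (1.1) is well understood for sparse or nearly constant margins (Bender 1974; Greenhill and McKay 2009; Liebenau and Wormald 2023; Greenhill, Hasheminezhad, Iliffe, and McKay 2026). For arbitrary margins, Barvinok (2010) estimated each of the two counts within a factor $(mn)^{O(m+n)}$ by a convex program, but this leaves open how far apart they can be. Erdős, Győri, Mezei, Miklós, and Soltész (2021) showed that a bounded change in the margins of a triangular table can increase the count exponentially. Bezáková, Sinclair, Štefankovič, and Vigoda (2012) gave margins on which sequential sampling fails even without structural zeros. For the cost of the diagonal, we know of no earlier bounds beyond the obvious ones, of orders $n\log n$ and $n^2$.

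We show that the cost of the diagonal is $(4\pi/9+o(1))n^{3/2}$. This is one case of an asymptotic formula for $\Gamma(\Omega)$ that holds when the two sides of the table are comparable, $|\Omega|\to\infty$, and each row and column contains $o(n)$ zeros. Under these conditions we also show that corrections of any fixed order can improve on making no correction by at most a constant factor in the worst-case logarithmic error.

Several ingredients have precedents. We describe the difference between two tables as a flow, as Erdős et al. (2021) did near the triangular table. The uniqueness of our extremal valid table is an instance of the criterion for defining sets of Cavenagh and Ramadurai (2018). Fomin and Pilipczuk (2013) used partition numbers to count small cuts in tournaments. Leake and Morales (2024) and Balashov, Bulavenko, and Molybog (2024) counted uncapacitated flows on a complete acyclic graph, where the order $n^{3/2}$ also occurs. In our problem the arcs have unit capacity, and the upper bound must cover margins that are far from any acyclic structure.

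Section 2 gives three examples. Section 3 states a bound for all tables, and Section 4 gives the asymptotic cost of a given pattern. Section 5 contains the lower bound for corrections, and Section 6 discusses the scope of the results. The proofs are in Appendixes A–D.

## 2. MOTIVATING EXAMPLES

Let $\Omega$ be the diagonal of an $n\times n$ table. If all margins equal 1, the valid tables are derangements, and their proportion tends to $e^{-1}$. If all margins equal $n-1$, one table in $n!$ is valid.

The third example is essentially that of Erdős et al. (2021). Start with ones on and above the diagonal, and replace the upper right entry by a structural zero, as in Table 1.

*Table 1. The only valid table among the 34 with these margins. The structural zero is shown as [0].*

| | 1 | 2 | 3 | 4 | 5 | Total |
|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 | [0] | 4 |
| 2 | 0 | 1 | 1 | 1 | 1 | 4 |
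| 3 | 0 | 0 | 1 | 1 | 1 | 3 |
| 4 | 0 | 0 | 0 | 1 | 1 | 2 |
| 5 | 0 | 0 | 0 | 0 | 1 | 1 |
| Total | 1 | 2 | 3 | 4 | 4 | |

Here and below we call rows and columns *lines*, and view a table as a directed graph on its lines. Cell $(i,j)$ is an arc from row $i$ to column $j$ if $t_{ij}=1$, and an arc in the opposite direction otherwise. Fixing the margins is the same as fixing all out-degrees.

The triangular table is acyclic. Hence the tables with the new margins are obtained from it by reversing one directed path from row 1 to column $n$. These paths correspond to compositions of $2n-1$ into odd parts, so their number is the $(2n-1)$st Fibonacci number. Only the path of length one gives a valid table.

A single zero can therefore have a cost of order $n$. If such costs added up, the diagonal would have a cost of order $n^2$. The next section shows that they do not.

## 3. A BOUND FOR ALL TABLES

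Throughout, $\kappa=\pi\sqrt{2/3}$. The following theorem allows both the pattern and the margins to change. Its proof is in Appendix A.

**Theorem 1.** *Let $\Omega_0\subset\Omega$, and suppose that $\Sigma_{\mathbf{rc}}(\Omega_0)$ and $\Sigma_{\mathbf r'\mathbf c'}(\Omega)$ are nonempty sets of $m\times n$ tables. Put*

$$\delta=\tfrac12\left(\|\mathbf r-\mathbf r'\|_1+\|\mathbf c-\mathbf c'\|_1\right),\qquad \ell=|\Omega\setminus\Omega_0|+\delta,\qquad \ell_*=|\Omega|+\delta+1.$$

*Then*

$$\log\frac{|\Sigma_{\mathbf{rc}}(\Omega_0)|}{|\Sigma_{\mathbf r'\mathbf c'}(\Omega)|}\le\kappa\sqrt{mn\ell}+\ell+(m+n)\log(320\,\ell_*^2).\tag{3.1}$$

In particular, every pattern of $k$ cells satisfies

$$\Gamma(\Omega)\le\kappa\sqrt{mnk}+k+(m+n)\log\{320(k+1)^2\}.\tag{3.2}$$

Corollary 1 below shows that the constant $\kappa$ cannot be lowered.

## 4. THE COST OF A GIVEN PATTERN

Let $\mathcal P=(V_1,\dots,V_q)$ be an ordered partition of the $m+n$ lines into any number of parts, where $V_s$ has $a_s$ rows and $b_s$ columns. A cell *passes over* $V_s$ if its row is in an earlier part and its column is in a later part. For a set $Z$ of cells, let $K_s(Z)$ be the number that pass over $V_s$. Define

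$$L(\mathcal P,Z)=\sum_{s=1}^q\sqrt{a_sb_sK_s(Z)},\qquad L(\Omega)=\max_{\mathcal P}L(\mathcal P,\Omega).\tag{4.1}$$

We consider sequences of patterns, with $n\to\infty$, such that

$$m\asymp n,\qquad k=|\Omega|\to\infty,\qquad \Delta=o(n).\tag{4.2}$$

Here $\Delta$ is the largest number of structural zeros in a line, and $m\asymp n$ means that $m/n$ is bounded away from zero and infinity. The next theorem is proved in Appendix B.

**Theorem 2.** *Under (4.2),*

$$\Gamma(\Omega)=(\kappa+o(1))\,L(\Omega)\qquad\text{and}\qquad \left(\tfrac12-o(1)\right)\sqrt{mnk}\le L(\Omega)\le\sqrt{mnk}.$$

*The cost is attained asymptotically by margins that admit exactly one valid table.*

The positions of the zeros thus affect the cost by at most a factor of two asymptotically. Both ends of this range occur, and the diagonal lies strictly between them. Appendix C contains the calculations.

**Corollary 1.** *Assume (4.2).*

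*(a) If $m=n$ and $\Omega$ is block diagonal with $n/d$ blocks of size $d\times d$, then $\Gamma(\Omega)=(4\pi/9+o(1))\sqrt d\,n^{3/2}$. In particular,*

$$\Gamma(\text{diagonal})=\left(\frac{4\pi}{9}+o(1)\right)n^{3/2}.\tag{4.3}$$

*(b) If $\Omega$ meets only $o(n)$ lines, then $\Gamma(\Omega)=(\kappa+o(1))\sqrt{mnk}$.*

*(c) If $|\Omega\cap(I\times J)|\le k|I||J|/(mn)+o(k)$ uniformly over sets $I$ of rows and $J$ of columns, then $\Gamma(\Omega)=(\kappa/2+o(1))\sqrt{mnk}$.*

Formula (4.3) answers the second question in Section 1. Suppose that an exact uniform sampler for $\Sigma_{\mathbf{rc}}(\emptyset)$ is run until it returns a table with zero diagonal. If such a table exists, the expected number of draws is at most $\exp\{(4\pi/9+o(1))n^{3/2}\}$. On the extremal margins it is this large, whereas SIS-CP2 returns the only valid table at its first attempt.

The same rate occurs with many valid tables. Let $T_0$ be the extremal table of order $n-w$, with $w=\lfloor n/\log n\rfloor$, and let $W$ be a $w\times w$ table with zero diagonal. The margins of

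$$\begin{pmatrix}W&\mathbf 1\\ \mathbf 0&T_0\end{pmatrix}$$

force the two constant blocks. Both counts in (1.1) therefore factor, and their ratio is at least that for $T_0$. Some choice of $W$ gives at least $2^{w(w-1)}/w^{2w}=\exp(n^{2-o(1)})$ valid tables.

## 5. LIMITS ON CORRECTIONS FOR STRUCTURAL ZEROS

Chen (2007, sec. 5) obtained sampling weights from two approximations. The first ignores the sums of the remaining columns and counts tables by $\prod_i\binom{n-g_i}{r_i}$, where $g_i$ is the number of structural zeros in row $i$. The second is Bender's formula. When each row has at most one zero, they multiply the count without zeros by

$$\prod_{(i,j)\in\Omega}\left(1-\frac{r_i}{n}\right)\qquad\text{and}\qquad\prod_{(i,j)\in\Omega}\exp\left(-\frac{r_ic_j}{M}\right),\tag{5.1}$$

respectively, where $M=\sum_i r_i$. For the diagonal, these factors are at least $n^{-n}$ and $e^{-n}$ whenever a valid table exists. By (4.3), each can be too large by a factor $\exp\{(4\pi/9+o(1))n^{3/2}\}$.

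One might try better factors, or add terms for pairs and triples of zeros. To cover all such attempts, fix the margins. Call a positive function $A$ of the subpatterns $\Omega'\subset\Omega$ an *approximation of order $\tau$* if $\log A(\Omega')$ is a polynomial of degree at most $\tau$ in the indicators $1_{\{(i,j)\in\Omega'\}}$. The coefficients may depend on the cells and the margins in any way. For example, they may involve the exact value of $|\Sigma_{\mathbf{rc}}(\emptyset)|$ and the exact joint distribution of any $\tau$ entries. Both corrections in (5.1) have order one. Define the error of $A$ by

$$\operatorname{err}(A)=\max_{\Omega'\subset\Omega}\left|\log\frac{A(\Omega')}{|\Sigma_{\mathbf{rc}}(\Omega')|}\right|.$$

**Theorem 3.** *Assume (4.2) and fix an integer $\tau\ge1$. For all large $n$ there are margins, with $\Sigma_{\mathbf{rc}}(\Omega)\neq\emptyset$, for which every approximation $A$ of order $\tau$ satisfies*

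$$\operatorname{err}(A)\ge\frac{\Gamma(\Omega)}{10\tau^2}.$$

The proof is in Appendix D. For comparison, the constant $A=|\Sigma_{\mathbf{rc}}(\emptyset)|$, which ignores the zeros, has error at most $\Gamma(\Omega)$ whenever a valid table exists. The best worst-case error at any fixed order is therefore of exact order $\sqrt{mnk}$.

For the diagonal, the lower bound exceeds $n^{3/2}/(8\tau^2)$ when $n$ is large. All subpatterns then have at most one zero per line, so the obstruction already arises within the class handled by SIS-CP2.

## 6. DISCUSSION

Barvinok's (2010, theorem 2.1) estimate solves a new convex program for each pattern and has logarithmic error $O(n\log n)$ when $m\asymp n$. Under (4.2), Theorem 3 shows that no correction of fixed order can match this once $k/\log^2n\to\infty$. The reason is visible in the proof. On the extremal margins, releasing a random fraction $\lambda$ of the zeros recovers on average at least a fraction $\sqrt\lambda-o(1)$ of the cost, and a bounded polynomial of low degree cannot rise so steeply.

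These are worst-case asymptotic results, and the corrections in (5.1) remain useful for sparse or nearly constant margins. Theorem 3 concerns approximate counts. A sequential sampler uses ratios of counts, in which errors may cancel, so we claim no lower bound on the variance of Chen's samplers.

There is no analogue of (3.2) for tables of nonnegative integers. Among the $t+1$ tables of size $2\times2$ with all margins equal to $t$, only one has a zero in a given cell.

## A. PROOF OF THEOREM 1

In an ordering of lines, a *gap* is the space between two consecutive lines. A cell *crosses* a gap if its row and column lie on opposite sides of it.

**Lemma 1.** *Fix an ordering of $a$ rows and $b$ columns. The number of sets of cells that cross each gap at most $K$ times is at most $4^b\exp(\kappa\sqrt{abK})$.*

*Proof.* Define the span of a cell as the number of rows strictly between its two lines. In a set of the stated kind, each row contributes to at most $K$ spans, so the total span is at most $aK$. Each column has at most two cells of any given span. For every $\theta>0$, the number of sets is therefore at most

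$$e^{\theta aK}\prod_{x=0}^\infty(1+e^{-\theta x})^{2b}\le4^b\exp\left(\theta aK+\frac{\pi^2b}{6\theta}\right),$$

because $\int_0^\infty\log(1+e^{-x})\,dx=\pi^2/12$. Take the infimum over $\theta$. ∎

Map each $T\in\Sigma_{\mathbf{rc}}(\Omega_0)$ to a table $T'\in\Sigma_{\mathbf r'\mathbf c'}(\Omega)$ that differs from it in as few cells as possible. We bound the number of tables mapped to a given $T'$.

*Step 1: An ordering of the lines.* Let $G$ be the directed graph of $T'$ with the cells of $\Omega$ removed. Let $D$ be the set of arcs of $G$ at which $T$ and $T'$ differ. Give the arcs of $D$ length $-1$ and the other arcs length $1$. Reversing a directed cycle of $G$ gives another member of $\Sigma_{\mathbf r'\mathbf c'}(\Omega)$ and changes the distance from $T$ by the length of the cycle. Hence no cycle has negative length.

Let $-h(v)$ be the least length of a walk ending at line $v$, allowing the empty walk. The integer *levels* $h(v)$ satisfy

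$$h(v)\ge h(u)+1\ \text{ if }(u\to v)\in D,\qquad h(v)\ge h(u)-1\ \text{ if }(u\to v)\in G.\tag{A.1}$$

Order the lines by increasing level, breaking ties arbitrarily. Every arc of $D$ then points forward.

Let $S$ be an initial segment of this order. Consider all cells at which the tables differ, directed as in $T'$. The number leaving $S$ minus the number entering $S$ is the sum over $S$ of the differences between the out-degrees in $T'$ and $T$. This is at most $\delta$, since over all lines these differences have sum zero and absolute sum $2\delta$. A differing cell outside $D$ lies in $\Omega\setminus\Omega_0$ and points from its column to its row. Thus

$$\#\{\text{arcs of }D\text{ leaving }S\}\le\delta+\#\{(i,j)\in\Omega\setminus\Omega_0:\ i\in S,\ j\notin S\}\le\ell.\tag{A.2}$$

*Step 2: Few orderings can occur.* Let $U$ be the set of lines that meet $D$. We claim that, given $T'$, there are at most $(80\ell_*^2)^{m+n}$ possibilities for $U$ together with its order.

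By (A.2), at most $2\ell_*$ arcs of $D$ have exactly one end in any given interval of the order. So each line meets at most $2\ell_*$ arcs of $D$. Also, each level contains at most $2\ell_*$ lines of $U$, because no arc of $D$ lies within a level.

Reveal $U$, and then reveal its lines in order. Let $R$ be the set not yet revealed. Call a line of $R$ a *candidate* if it receives at most $4\ell_*$ arcs of $G$ from $R$. The candidates are determined by $T'$ and $R$. The first line $v$ of $R$ is a candidate, since by (A.1) its incoming arcs from $R$ start at level $h(v)$ or $h(v)+1$.

If there are candidate rows, let $x$ be the last one, and let $W$ consist of the lines of $R$ up to and including $x$. For a column $y\in W$ with $h(y)\le h(x)-2$, (A.1) implies that either $(x,y)\in\Omega$ or $y\to x$ is an arc of $G$. There are at most $5\ell_*$ such columns. Levels $h(x)-1$ and $h(x)$ contribute at most $4\ell_*$ more, so $W$ has at most $9\ell_*$ columns.

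Each row of $W$ meets an arc of $D$ whose other end is one of these columns or lies outside $W$. Hence $W$ has at most $18\ell_*^2+2\ell_*\le20\ell_*^2$ rows. The same argument applies to candidate columns. There are thus at most $40\ell_*^2$ choices at each step, and at most $2^{m+n}$ choices of $U$. This proves the claim.

*Step 3: Counting.* Given $T'$, the table $T$ is determined by $D$ and by its entries on $\Omega\setminus\Omega_0$. These entries can be chosen in at most $2^\ell$ ways. Given the ordered set $U$, Lemma 1 and (A.2) leave at most $4^n\exp(\kappa\sqrt{mn\ell})$ choices of $D$. Multiplying these numbers by the bound of Step 2 proves (3.1). ∎

## B. PROOF OF THEOREM 2

Write $\sigma=\sqrt{mnk}$. Condition (4.2) gives $k=o(n^2)$, so that $k$, $n\log k$, and $k\log(mn/k)$ are all $o(\sigma)$. The *weight* of a line is its number of structural zeros. The total weight is $2k$.

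We use two elementary facts. First, $\sum_s\sqrt{a_sb_s}\le\sqrt{mn}$ by the Cauchy–Schwarz inequality. Second, let $0<\varepsilon<1$. A sequence of items of total weight $2k$ can be cut into at most $5/\varepsilon$ runs, each of which is a single item or has weight at most $\varepsilon k$. Indeed, if each successive run is made as long as possible, any two consecutive runs weigh more than $\varepsilon k$. We call this *grouping*.

### B.1 Bounds on $L(\Omega)$

The bound $L(\Omega)\le\sigma$ follows from $K_s(\Omega)\le k$.

For the lower bound, fix $q$ and put $\phi_s=\pi s/(2q)$. Call a line heavy if its weight exceeds $k/\sqrt n$. There are at most $2\sqrt n$ heavy lines. Put the heavy rows in an initial part $V_0$ and the heavy columns in a final part $V_{q+1}$. Assign the other lines independently: a row goes to $V_s$ with probability $\sin\phi_s-\sin\phi_{s-1}$, and a column with probability $\cos\phi_{s-1}-\cos\phi_s$.

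Then $EK_s(\Omega)\ge k\sin\phi_{s-1}\cos\phi_s$. The variance of $K_s(\Omega)$ is at most the sum of the squared weights of the lines that are not heavy, which is at most $2k^2/\sqrt n$. By Chebyshev's inequality, some assignment has all of $a_s/m$, $b_s/n$, and $K_s(\Omega)/k$ within $o(1)$ of their means. Therefore

$$\liminf\frac{L(\Omega)}\sigma\ge\sum_{s=1}^q\left\{(\sin\phi_s-\sin\phi_{s-1})(\cos\phi_{s-1}-\cos\phi_s)\sin\phi_{s-1}\cos\phi_s\right\}^{1/2}.$$

As $q\to\infty$, the sum tends to $\int_0^{\pi/2}\sin\phi\cos\phi\,d\phi=1/2$.

### B.2 The Upper Bound on the Cost

Use Appendix A with $\Omega_0=\emptyset$ and $\delta=0$. Fix $\varepsilon$, and group the ordered lines into at most $Q=\lfloor5/\varepsilon\rfloor$ parts. Given $T'$, the table $T$ is determined by the following data.

1. The entries of $T$ on $\Omega$, the ordered set $U$, and the partition. There are at most $2^k\{80(k+1)^2Q\}^{m+n}=e^{o(\sigma)}$ choices.
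2. The arcs of $D$ that join different parts. By (A.2) there are at most $Qk$ such arcs, so for large $n$ there are at most $\{emn/(Qk)\}^{Qk}=e^{o(\sigma)}$ choices.
3. The arcs of $D$ inside each part. A part with one line has none. In any other part $V_s$, (A.2) shows that each gap is crossed at most $K_s(\Omega)+\varepsilon k$ times. By Lemma 1, the total number of choices is at most

$$4^n\exp\Big\{\kappa\sum_s\sqrt{a_sb_s(K_s(\Omega)+\varepsilon k)}\Big\}\le4^n\exp\{\kappa L(\Omega)+\kappa\sqrt\varepsilon\,\sigma\}.$$

Since $\varepsilon$ is arbitrary, $\Gamma(\Omega)\le\kappa L(\Omega)+o(\sigma)$.

### B.3 A Single Block

Choose integers $u=o(n)$ with $\Delta=o(u)$ and $k=o(u^2)$. For example, take $u=\lceil\{n\max(\Delta,\sqrt k)\}^{1/2}\rceil$.

Let $a,b\asymp n$, and put $b'=b-3u$ and $\gamma=b'/(a-4u)$. A column has *height* $H$ if its ones occupy exactly its top $H$ positions. Let $F_{a,b}$ be the $a\times b$ table with $u$ columns of each of the heights $0$, $u$, and $a-u$, together with $b'$ *free* columns of heights

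$$H_j=2u+\lfloor(j-1)/\gamma\rfloor,\qquad j=1,\dots,b'.$$

The free heights lie in $[2u,a-2u]$, and any $t$ consecutive integers contain at most $\gamma t+1$ of them, counted with multiplicity. The last $u$ rows and the $u$ columns of height zero contain no ones. We call these lines *ports*.

**Lemma 2.** *Let $X$ be a set of $K\le k$ cells, each in a port row and a port column. Put ones in these cells of $F_{a,b}$, and let $N$ be the number of zero-one tables with the resulting margins. Then, uniformly in $X$,*

$$\log N\ge\kappa\sqrt{abK}-o(\sigma).$$

*Proof.* The statement is trivial for $K\le\sqrt k$, so assume $K>\sqrt k$.

*Step 1: Reduction to partial sums.* Let $\mu_1\ge\dots\ge\mu_a$ be the row sums of $F_{a,b}$. Let $g_i\le u$ be the number of cells of $X$ in row $a-u+i$. We count only tables whose port columns contain $X$ shifted into the top $u$ rows. The other columns must then have row sums

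$$\rho_i=\mu_i-g_i\quad(i\le u),\qquad\rho_i=\mu_i\quad(u<i\le a-u),\qquad\rho_{a-u+i}=g_i\quad(1\le i\le u).$$

These three groups lie in $[b'+u,b'+2u]$, $[u,b'+u]$, and $[0,u]$. So the decreasing rearrangement $\rho^\downarrow$ requires permutations only within the first and last groups. It follows that

$$\sum_{i\le x}(\mu_i-\rho_i^\downarrow)\ge0\ \text{ for all }x,\qquad\sum_{i\le x}(\mu_i-\rho_i^\downarrow)=K\ \text{ for }u\le x\le a-u.\tag{B.1}$$

We use the standard fact that, for fixed column sums, row sums that majorize $\rho$ admit no more tables than $\rho$ does. To see this, pass from the former to a permutation of $\rho$ by transferring single units from one row sum to another that is smaller by $z\ge2$. Given all other rows, these two rows can be filled in $\binom{s}{(s+z)/2}$ ways, where $s$ columns need exactly one more one. Replacing $z$ by $z-2$ does not decrease this number.

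*Step 2: A family of columns.* Fix $0<\eta<1$ and $B\ge1$. Put $\Lambda=\lfloor(1-\eta)K/\gamma\rfloor$ and $w=\lceil B\sqrt\Lambda\rceil$, so that $w\le u$ for large $n$. Let $\mathcal Y$ be the set of integer partitions of size at most $\Lambda$ whose diagrams fit in a $w\times w$ square.

Hardy and Ramanujan (1918) showed that $\Lambda$ has $\exp\{(\kappa+o(1))\sqrt\Lambda\}$ partitions. Each is determined by its portions inside, to the right of, and below the square. Up to transposition, each of the last two portions has at most $t=\lfloor\Lambda/w\rfloor$ parts. Adding $(t,t-1,\dots,1)$ turns such a portion into a set of $t$ distinct positive integers with sum at most $2\Lambda$. There are at most $\binom{2\Lambda}{t}/t!\le(2e^2\Lambda/t^2)^t$ such sets. Hence

$$\log|\mathcal Y|\ge\left\{\kappa-\frac{2\log(2e^2B^2)}B-o(1)\right\}\sqrt\Lambda.\tag{B.2}$$

Given $\nu\in\mathcal Y$, modify a column of height $H$ by moving the one in row $H-i+1$ down by $\nu_i$ positions, for $i=1,\dots,w$. Different partitions give different zero-one columns with the same sum. The sum of the top $x$ entries falls by $y_{x-H}(\nu)$, where

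$$y_z(\nu)=\#\{(i,s):1\le s\le\nu_i,\ s-i=z\}$$

is the length of a diagonal of the diagram. These lengths are at most $\sqrt\Lambda$, sum to at most $\Lambda$, and vanish for $|z|\ge w$. They are nonincreasing as $z$ moves away from zero in either direction.

*Step 3: Random modifications.* Modify the free columns by independent uniform members $\nu^{(j)}$ of $\mathcal Y$. The sum of the top $x$ rows falls by

$$Y_x=\sum_j y_{x-H_j}(\nu^{(j)}),$$

which is zero unless $u<x<a-u$. If $Y_x\le K$ for every $x$, then (B.1) shows that the new row sums majorize $\rho$.

The sets on which $f(z)=Ey_z(\nu)$ exceeds a given value are intervals. By the spacing of the heights, for large $n$,

$$EY_x=\int_0^{\sqrt\Lambda}\#\{j:f(x-H_j)>v\}\,dv\le\gamma\Lambda+\sqrt\Lambda\le(1-\eta/2)K.$$

Moreover, $Y_x$ is a sum of at most $2\gamma w+1$ independent terms in $[0,\sqrt\Lambda]$. Hoeffding's (1963) inequality gives

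$$P(Y_x>K)\le\exp\left\{-\frac{\eta^2K^2}{2(2\gamma w+1)\Lambda}\right\}\le e^{-c\sqrt K},$$

where $c>0$ does not depend on $n$ or $X$.

The event $\{Y_x>K\}$ is independent of the family of events $\{Y_{x'}>K\}$ with $|x'-x|\ge2w$. We apply the Lovász local lemma in the following form (Alon and Spencer 2008, lemma 5.1.1). If each of $a$ events has probability at most $1/\{e(J+1)\}$ and is mutually independent of all but $J$ of the others, then none occurs with probability at least $\{1-1/(J+1)\}^a$. With $J=4w=O(\sqrt K)$, at least $2^{-a}|\mathcal Y|^{b'}$ of the modified tables have row sums that majorize $\rho$.

Each row sum changes by at most $2\gamma w+1$, so these tables have at most $(4\gamma w+3)^a$ different vectors of row sums. By Step 1, each vector is shared by at most $N$ tables. Thus

$$\log N\ge b'\log|\mathcal Y|-O(n\log k).$$

Now use (B.2) and $b'/\sqrt\gamma\sim\sqrt{ab}$. The lemma follows because $\eta$ can be taken arbitrarily small and $B$ arbitrarily large. ∎

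### B.4 The Extremal Margins

The case $Z=\Omega$ of the next lemma completes the proof of Theorem 2. The general case is needed for Theorem 3.

**Lemma 3.** *Under (4.2), there are margins with $|\Sigma_{\mathbf{rc}}(\Omega)|=1$ and an ordered partition $\mathcal P$ with $L(\mathcal P,\Omega)\ge L(\Omega)-o(\sigma)$ such that, uniformly over $Z\subset\Omega$,*

$$\log|\Sigma_{\mathbf{rc}}(\Omega\setminus Z)|\ge\kappa L(\mathcal P,Z)-o(\sigma).\tag{B.3}$$

*Proof.* Fix $0<\varepsilon<1$. We prove both inequalities with error $O(\sqrt\varepsilon\,\sigma)+o(\sigma)$, where the first term has an absolute constant. The lemma follows by letting $\varepsilon$ tend to zero sufficiently slowly.

*Step 1: The partition.* Start with a maximizer in (4.1), group its parts, and merge each run. A cell that passed over an old part either passes over the merged part or has a line in it. By the Cauchy–Schwarz inequality, merging lowers $L(\mathcal P,\Omega)$ by at most $\sqrt\varepsilon\,\sigma$.

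Next split the rows of each part into $t=\lceil1/\varepsilon\rceil$ classes of sizes as equal as possible, and do the same for its columns. Pair the row and column classes to form $t$ consecutive parts. For one of the $t$ cyclic pairings, at most a fraction $1/t$ of the structural zeros inside the old part lie inside a new part. Every cell passing over the old part passes over all the new ones, so the only loss is $o(\sigma)$ from rounding.

The resulting partition $\mathcal P$ has at most $10/\varepsilon^2$ parts, and at most $\varepsilon k$ cells of $\Omega$ have both lines in one part. Call $V_s$ *large* if $a_s\ge\varepsilon^5m$ and $b_s\ge\varepsilon^5n$. The other parts contribute at most $10\sqrt\varepsilon\,\sigma$ to any $L(\mathcal P,Z)$.

In each large part, choose the $u$ rows and $u$ columns of least weight as ports. Their total weight is $o(k)$. Let $\Omega^*$ consist of the cells of $\Omega$ that join different parts and meet no port. For large $n$,

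$$|\Omega\setminus\Omega^*|\le2\varepsilon k.\tag{B.4}$$

*Step 2: The margins.* Define a table $F$ as follows. Put $f_{ij}=1$ if the part of row $i$ precedes that of column $j$, and $f_{ij}=0$ if it follows it. On each large part place a copy of $F_{a_s,b_s}$ with the chosen ports. On the other parts place zeros.

The lines can be given distinct positions $p(v)$ such that $f_{ij}=1$ exactly when $p(i)<p(j)$. Within a large part, put a column of height $H$ after exactly $H$ rows. Within any other part, put the columns first.

Let $T_0$ be $F$ with the cells of $\Omega$ set to zero, and let $\mathbf r,\mathbf c$ be its margins. The sum $\sum_{i,j}t_{ij}\{p(j)-p(i)\}$ depends only on the margins of a table. Among all zero-one tables vanishing on $\Omega$, its unique maximizer is $T_0$. Hence $\Sigma_{\mathbf{rc}}(\Omega)=\{T_0\}$.

*Step 3: Moving ones into the blocks.* Let $T^*$ be $F$ with only the cells of $\Omega^*$ set to zero, and let $\mathbf r^*,\mathbf c^*$ be its margins. Given $Z$, list the cells of $Z\cap\Omega^*$ whose row is in an earlier part than their column. We modify $T^*$ by treating the large parts in order. Throughout, the listed cells hold zeros, and each line contains at most $u/4$ of them.

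To treat $V_s$, assign a port row $i'$ and a port column $j'$ of $V_s$ to each listed cell $(i,j)$ that passes over $V_s$. We require that

- different cells receive different pairs $(i',j')$;
- cells in the same row receive different $j'$, and cells in the same column receive different $i'$;
- no $i'$ is used more than $\lfloor u/4\rfloor$ times.

The pairs can be chosen one at a time, since these rules exclude at most $k+u^2/2+uk/\lfloor u/4\rfloor<u^2$ pairs.

For each assigned cell, change the entries $(i,j)$ and $(i',j')$ from 0 to 1, and change $(i,j')$ and $(i',j)$ from 1 to 0. The ports of $V_s$ have not been altered before, and all the cells involved are distinct. So the changes are possible, and they preserve the margins. Replace $(i,j)$ in the list by $(i',j)$. This preserves the bound $u/4$ and the number of listed cells passing over each later part.

At the end, the block on each large part has the form in Lemma 2, with $K=K_s(Z\cap\Omega^*)$. These blocks can be replaced independently by any blocks with the same margins. All the resulting tables vanish on $\Omega^*\setminus Z$. Lemma 2 and (B.4) give

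$$\log|\Sigma_{\mathbf r^*\mathbf c^*}(\Omega^*\setminus Z)|\ge\kappa L(\mathcal P,Z)-O(\sqrt\varepsilon\,\sigma)-o(\sigma).$$

*Step 4: Restoring the omitted zeros.* Apply Theorem 1 to $\Sigma_{\mathbf r^*\mathbf c^*}(\Omega^*\setminus Z)$ and $\Sigma_{\mathbf{rc}}(\Omega\setminus Z)$. The second set contains $T_0$. By (B.4), $\delta\le2\varepsilon k$ and $\ell\le4\varepsilon k$. The logarithm of the ratio of their sizes is therefore at most $2\kappa\sqrt\varepsilon\,\sigma+o(\sigma)$, which proves (B.3). ∎

## C. PROOF OF COROLLARY 1

By Theorem 2, it suffices to evaluate $L(\Omega)$.

(a) Represent an ordered partition by a polygonal path $(x(t),y(t))$ from $(0,n)$ to $(n,0)$ whose $s$th segment has displacement $(a_s,-b_s)$. Along that segment, $K_s(\Omega)\le d\min(x,y)$. Hence

$$L(\mathcal P,\Omega)\le\sqrt d\int\sqrt{\min(x,y)\,x'\,|y'|}\,dt.$$

Let the path meet the line $x=y$ at $(z,z)$. By the Cauchy–Schwarz inequality, the integral up to that point is at most

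$$\left(\int x\,dx\right)^{1/2}\left(\int|dy|\right)^{1/2}=\sqrt{z^2(n-z)/2}.$$

The same bound holds for the rest of the path. The sum $z\sqrt{2(n-z)}$ is largest at $z=2n/3$, so $L(\Omega)\le\sqrt d\,(2n/3)^{3/2}$.

Conversely, let $z\sim2n/3$ be a multiple of $d$, and fix $q$. Distribute rows $1,\dots,z$ and columns $z+1,\dots,n$ among the first $q$ parts, with

$$a_s\sim z/q,\qquad b_s\sim(2s-1)(n-z)/q^2.$$

Form the last $q$ parts by interchanging rows with columns in these parts and reversing their order. For $s\le q$ we have $K_s(\Omega)=d(a_1+\dots+a_{s-1})$, and the two halves contribute equally. Therefore

$$L(\Omega)\ge(2+o(1))\,z\sqrt{d(n-z)}\ \frac1{q^2}\sum_{s=1}^q\sqrt{(s-1)(2s-1)}.$$

The normalized sum tends to $1/\sqrt2$ as $q\to\infty$. Thus $L(\Omega)\sim\sqrt d\,(2n/3)^{3/2}$. Finally, $\kappa(2/3)^{3/2}=4\pi/9$.

(b) Use three parts: the rows meeting $\Omega$, then all lines not meeting $\Omega$, then the columns meeting $\Omega$. The middle part contributes $(1-o(1))\sigma$.

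(c) Let $x_s$ be the fraction of rows before $V_s$, and $y_s$ the fraction of columns after it. Then $K_s(\Omega)/k\le x_sy_s+o(1)$ uniformly, so

$$\frac{L(\mathcal P,\Omega)}\sigma\le\left(\sum_s\frac{x_sa_s}m\right)^{1/2}\left(\sum_s\frac{y_sb_s}n\right)^{1/2}+o(1).$$

Both sums are lower Riemann sums for $\int_0^1x\,dx=1/2$. The matching lower bound is in Theorem 2. ∎

## D. PROOF OF THEOREM 3

We average over subpatterns and apply Markov's polynomial inequality, in the manner of Nisan and Szegedy (1994). The inequality states that a real polynomial of degree at most $\tau$, bounded in absolute value by $B$ on $[0,1]$, has derivative bounded in absolute value by $2\tau^2B$ there.

Take the margins of Lemma 3 and write $\Gamma=\Gamma(\Omega)$. Since $|\Sigma_{\mathbf{rc}}(\Omega)|=1$,

$$0\le\log|\Sigma_{\mathbf{rc}}(\Omega')|\le\Gamma\qquad\text{for all }\Omega'\subset\Omega.\tag{D.1}$$

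Let $Z_\lambda$ contain each cell of $\Omega$ independently with probability $\lambda$. A binomial variable $X$ with mean $\mu>0$ satisfies $E|\sqrt X-\sqrt\mu|\le E|X-\mu|/\sqrt\mu\le1$. Hence

$$EL(\mathcal P,Z_\lambda)\ge\sqrt\lambda\,L(\mathcal P,\Omega)-\sqrt{mn}.$$

Lemma 3 and Theorem 2 now give

$$E\log|\Sigma_{\mathbf{rc}}(\Omega\setminus Z_\lambda)|\ge(\sqrt\lambda-o(1))\,\Gamma.\tag{D.2}$$

Suppose that $A$ has order $\tau$ and error $\xi\Gamma$, where $\xi<1/(10\tau^2)$. The function

$$P(\lambda)=\Gamma^{-1}E\log A(\Omega\setminus Z_\lambda)$$

is a polynomial of degree at most $\tau$, and $P(0)\le\xi$. By (D.1), $|P-\tfrac12|\le0.6$ on $[0,1]$, so $|P'|\le1.2\tau^2$ there. Together with (D.2), this yields

$$\sqrt\lambda-\xi-o(1)\le P(\lambda)\le\xi+1.2\tau^2\lambda.$$

Taking $\sqrt\lambda=1/(2.4\tau^2)$ gives $\xi\ge1/(9.6\tau^2)-o(1)$, where the error term does not depend on $A$. This is a contradiction for large $n$. ∎

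## REFERENCES

Alon, N., and Spencer, J. H. (2008), *The Probabilistic Method* (3rd ed.), Hoboken, NJ: Wiley.

Balashov, I., Bulavenko, C., and Molybog, Y. (2024), "Tesler Matrices and Lusztig Data," arXiv:2408.01513.

Barvinok, A. (2010), "On the Number of Matrices and a Random Matrix With Prescribed Row and Column Sums and 0–1 Entries," *Advances in Mathematics*, 224, 316–339.

Bender, E. A. (1974), "The Asymptotic Number of Non-negative Integer Matrices With Given Row and Column Sums," *Discrete Mathematics*, 10, 217–223.

Bezáková, I., Sinclair, A., Štefankovič, D., and Vigoda, E. (2012), "Negative Examples for Sequential Importance Sampling of Binary Contingency Tables," *Algorithmica*, 64, 606–620.

Cavenagh, N. J., and Ramadurai, R. (2018), "Constructing (0,1)-Matrices With Large Minimal Defining Sets," *Linear Algebra and Its Applications*, 537, 38–47.

Chen, Y. (2007), "Conditional Inference on Tables With Structural Zeros," *Journal of Computational and Graphical Statistics*, 16, 445–467.

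Chen, Y., Diaconis, P., Holmes, S. P., and Liu, J. S. (2005), "Sequential Monte Carlo Methods for Statistical Analysis of Tables," *Journal of the American Statistical Association*, 100, 109–120.

Erdős, P. L., Győri, E., Mezei, T. R., Miklós, I., and Soltész, D. (2021), "Half-Graphs, Other Non-stable Degree Sequences, and the Switch Markov Chain," *Electronic Journal of Combinatorics*, 28; arXiv:1909.02308.

Fomin, F. V., and Pilipczuk, M. (2013), "Subexponential Parameterized Algorithm for Computing the Cutwidth of a Semi-complete Digraph," in *Algorithms – ESA 2013*, Berlin: Springer, 505–516.

Greenhill, C., Hasheminezhad, M., Iliffe, I., and McKay, B. D. (2026), "Asymptotic Enumeration of Constrained Bipartite, Directed and Oriented Graphs by Degree Sequence," arXiv:2601.04822.

Greenhill, C., and McKay, B. D. (2009), "Random Dense Bipartite Graphs and Directed Graphs With Specified Degrees," *Random Structures and Algorithms*, 35, 222–249.

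Hardy, G. H., and Ramanujan, S. (1918), "Asymptotic Formulae in Combinatory Analysis," *Proceedings of the London Mathematical Society*, Series 2, 17, 75–115.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Leake, J., and Morales, A. H. (2024), "Capacity Bounds on Integral Flows and the Kostant Partition Function," arXiv:2406.07838.

Liebenau, A., and Wormald, N. (2023), "Asymptotic Enumeration of Digraphs and Bipartite Graphs by Degree Sequence," *Random Structures and Algorithms*, 62, 259–286.

Nisan, N., and Szegedy, M. (1994), "On the Degree of Boolean Functions as Real Polynomials," *Computational Complexity*, 4, 301–313.
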